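# The noise limit of the steerable graph Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

The steerable graph Laplacian of Landa and Shkolnisky compares all planar rotations of all images in a dataset. It is known to tolerate high-dimensional noise when the random errors in the pairwise distances vanish. We determine how much further this robustness extends.

We consider $N$ images sampled uniformly from a fixed rotationally-invariant manifold of dimension at least two. Each image has $\mathcal D$ coefficients, spread regularly over angular frequencies up to $M=N^{\kappa+o(1)}$. The noise is complex white Gaussian with variance $\sigma^2$, where $\mathcal D\sigma^4\sim\tau^2\log N$, and the bandwidth $\varepsilon$ is fixed.

We find two sharp and explicit thresholds $\varepsilon_p\le\varepsilon_s$, for pointwise and for spectral convergence. The first is a resolution limit for every monotone kernel of the distances that averages over polynomially many images. Between the two thresholds, polynomially many spurious harmonics appear. A trimming step restores spectral convergence for all $\varepsilon>\varepsilon_p$. The benefit of the rotations saturates at $M=N^2$ for the first threshold, and at $M=N^{1+\sqrt5}$ for the second. We also give an example in which adding images destroys spectral convergence, and adding still more restores it.

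## 1 Introduction

Datasets in cryo-electron microscopy consist of many noisy images with arbitrary in-plane rotations. When the clean images lie on a manifold $\mathcal M$, a graph Laplacian gives access to its geometry [1, 2]. Landa and Shkolnisky [3] introduced the *steerable graph Laplacian*, whose vertices are all rotations of all images, and used its eigenfunctions for filtering. For clean data, they showed that the rotations improve the convergence rate as much as lowering the dimension of $\mathcal M$ by one. Related constructions for other groups appear in [4, 5].

For noisy data, the relevant quantity is $\sqrt{\mathcal D}\sigma^2$, the size of the random error in a squared distance. The analysis in [3] keeps $\mathcal D\sigma^2$ fixed as $\mathcal D\to\infty$, so that this error vanishes. That paper also suggests the rule $\varepsilon\propto\sqrt{\mathcal D}\sigma^2$ for the bandwidth, and observes experimentally that the method deteriorates under strong noise. We ask where the breakdown occurs, and how far the rotations postpone it.

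The closest earlier result is that of El Karoui and Wu [6], which builds on [7] and covers rotationally-invariant distances. It controls all the distances at once, which requires $\mathcal D\sigma^4\log N\to0$. The analysis of doubly stochastic scaling in [8] is also entrywise. Ding and Wu [9] take bandwidths at least of the order of the total noise energy, and Ageev and Aizenbud [10] treat displacements that are small relative to the kernel. We work at the larger scale $\mathcal D\sigma^4\asymp\log N$, where individual affinities are wrong by powers of $N$.

At this scale, a row of the affinity operator resembles Derrida's random energy model and its two-level generalization [11, 12]. Biroli and Mézard [13] used this analogy to locate a freezing transition in kernel density estimation, and our pointwise threshold is of that type. A spectral transition at the analogous scale was predicted for softmax matrices in [14]. The feature specific to images is that the noise has two parts. The error in the norm of an image is shared by all of its rotations, whereas the error in an inner product decorrelates after a rotation of order $1/M$.

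We make four contributions, all in the setting of Section 2.1. First, we find the sharp threshold for pointwise convergence. Second, we show that no monotone kernel averaging over polynomially many images resolves the manifold more finely. Third, we find the sharp threshold for spectral convergence, which is strictly larger when $\kappa<1+\sqrt5$. Fourth, we close this gap by modifying the operator.

Section 2 states the results and gives an example, Section 3 summarizes the modified algorithm, and Section 4 discusses the scope of the bounds. The proofs are in the appendices.

## 2 Setting and main results

### 2.1 The setting

As in [3], an image is a vector $x\in\mathbb C^{\mathcal D}$ with coordinates $x_{m,\ell}$, where $|m|\le M$ and $1\le\ell\le\ell_m$. Its rotation by $\alpha$ is $x^\alpha_{m,\ell}=e^{\imath m\alpha}x_{m,\ell}$.

Let $\mathcal M$ be a fixed smooth compact manifold of images, without boundary, of dimension $d\ge2$, and closed under rotations. It occupies a fixed finite set of coordinates and is padded with zeros as $\mathcal D$ grows. We observe
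$$y_i=x_i+\eta_i,\qquad i=1,\dots,N.$$
The $x_i$ are independent and uniform on $\mathcal M$. The noise coordinates are independent circular complex Gaussians of variance $\sigma^2$, independent of the $x_i$.

Throughout, $N\to\infty$ with $\kappa,\tau,\varepsilon>0$ fixed, and
$$M=N^{\kappa+o(1)},\qquad \frac{\mathcal D\sigma^4}{\log N}\to\tau^2,\qquad 1\le\ell_M\le\dots\le\ell_0\le \frac{C\mathcal D}{M},\qquad \ell_{-m}=\ell_m. \tag{1}$$
The conditions on $\ell_m$ hold, for example, on every polar grid. We impose no upper bound on $\mathcal D$.

Integrals over the circle and over $\mathcal M$ use the uniform probability measures. "With high probability" means with probability tending to one. The letters $c,C$ denote positive constants independent of $N$.

The noisy and clean affinities are
$$W_{ij}(\alpha)=\mathbf 1_{i\ne j}\,e^{-\|y_i-y_j^\alpha\|^2/\varepsilon},\qquad K_{ij}(\alpha)=e^{-\|x_i-x_j^\alpha\|^2/\varepsilon}.$$
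The zero diagonal is the implicit debiasing of [3]. Put
$$\hat W^{(m)}_{ij}=\int W_{ij}(\alpha)e^{\imath m\alpha}d\alpha,\qquad D_i=\sum_j\hat W^{(0)}_{ij},\qquad \tilde S_m=I-D^{-1}\hat W^{(m)},$$
where $D=\operatorname{diag}(D_i)$. By [3, Theorem 3], the matrices $\tilde S_m$, $m\in\mathbb Z$, are the Fourier blocks of the normalized steerable graph Laplacian. Denote their eigenvalues by $\tilde\lambda_{m,1}\le\dots\le\tilde\lambda_{m,N}$. Define $S_m^\circ$ and $\lambda^\circ_{m,k}$ in the same way from $K$.

Our two thresholds are
$$\varepsilon_p=\tau\sqrt{\frac{3}{2\min\{1+\kappa,3\}}},\qquad
\varepsilon_s=\begin{cases}\tau\,\dfrac{\sqrt{10+5\kappa}+\sqrt{4-\kappa}}{2+2\kappa},&\kappa<1+\sqrt5,\\[2mm] \tau/\sqrt2,&\kappa\ge1+\sqrt5.\end{cases} \tag{2}$$

### 2.2 Pointwise convergence under Gaussian noise

At the first image, the normalized steerable graph Laplacian sends a function $f$ on $\mathcal M$ to $f(x_1)-Pf$. We compare $Pf$ with its clean limit $A_\varepsilon f(x_1)$, where
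$$Pf=\frac1{D_1}\sum_j\int W_{1j}(\alpha)f(x_j^\alpha)\,d\alpha,\qquad 
A_\varepsilon f(x)=\frac{\int_{\mathcal M}e^{-\|x-z\|^2/\varepsilon}f(z)\,dz}{\int_{\mathcal M}e^{-\|x-z\|^2/\varepsilon}\,dz}.$$
For smooth $f$, the expression $\frac4\varepsilon(f-A_\varepsilon f)$ approximates the Laplace–Beltrami operator with bias $O(\varepsilon)$ [2]. A lower bound on the usable bandwidth is thus a limit on geometric resolution.

**Theorem 1.** *Assume (1).*

*(a) If $\varepsilon>\varepsilon_p$, then for every bounded measurable $f$, with high probability $|Pf-A_\varepsilon f(x_1)|\le N^{-c}$.*

*(b) If $\varepsilon<\varepsilon_p$, then for some Lipschitz $f$ the difference $Pf-A_\varepsilon f(x_1)$ does not tend to zero in probability. If moreover $\kappa<2$, then for every Lipschitz $f$, uniformly in $x_1$,*
$$\mathbb E[Pf\mid x_1]-A_{\varepsilon_p}f(x_1)\to0 .$$

Appendix B contains the proof. For $\kappa<2$, lowering the bandwidth past $\varepsilon_p$ therefore has no effect on the limiting mean of the operator.

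### 2.3 A lower bound for general kernels

One might hope to do better with nearest neighbours, a different kernel, or an adaptive bandwidth. Let $h$ be any non-negative, non-increasing function, which may depend on the entire dataset. Define $P^h$ as $P$ was defined, using the weights $W^h_{1j}(\alpha)=h(\|y_1-y_j^\alpha\|^2)$ for $j\neq1$.

**Theorem 2.** *Assume (1). Suppose that for some fixed $\delta>0$, with high probability,*
$$0<\max_{j\ne1}\int W^h_{1j}\,d\alpha\le N^{-\delta}\sum_{j\ne1}\int W^h_{1j}\,d\alpha. \tag{3}$$
*Then there are random probability measures $\nu_N$ on $[\varepsilon_p,\infty]$ such that for every bounded measurable $f$, which may depend on $x_1$,*
$$P^hf-\int A_tf(x_1)\,\nu_N(dt)\to0\quad\text{in probability}.$$

The proof is in Appendix C. Every such kernel acts as a mixture of clean Gaussian kernels, none narrower than $\varepsilon_p$. In particular, the mean squared clean distance from $x_1$ to its weighted neighbours is asymptotically at least that of the Gaussian kernel with bandwidth $\varepsilon_p$.

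### 2.4 The steerable manifold harmonics under noise

The filter of [3] keeps the eigenvectors of $\tilde S_m$ whose eigenvalues lie below a cut-off $\lambda_c$, which we fix in $(0,1)$. The matrix $I-S^\circ_m$ is similar to a positive semidefinite matrix of bounded trace, so
$$1-C/k\le\lambda^\circ_{m,k}\le1. \tag{4}$$
Hence the clean filter keeps boundedly many harmonics for each $m$.

Write $\|v\|_D^2=v^*Dv$. We say that a family of matrices $S_m$ *matches the clean one to accuracy $\mathcal E$* if the following hold for every $m\in\mathbb Z$:

- The ordered eigenvalues of $S_m$ and $S_m^\circ$ differ by at most $\mathcal E$.
- Every eigenpair $(\lambda,v)$ of $S^\circ_m$ with $\lambda\le\lambda_c$ satisfies $\|S_mv-\lambda v\|_D\le\mathcal E\|v\|_D$.

**Theorem 3.** *Assume (1).*

*(a) If $\varepsilon>\varepsilon_s$, then with high probability the family $\tilde S_m$ matches the clean one to accuracy $N^{-c}$.*

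*(b) If $\varepsilon<\varepsilon_s$ and $\kappa<1+\sqrt5$, then with high probability*
$$\tilde\lambda_{m,k}\le N^{-c}+\frac{2m^2\log^6N}{M^2}\qquad\text{for all } m\in\mathbb Z\text{ and }k\le N^c .$$

*(c) If $\varepsilon<\tau/\sqrt2$, then for every $\kappa$,*
$$\liminf_{N\to\infty}\mathbb E\tilde\lambda_{0,N}\ge\frac32-\frac{\varepsilon}{\sqrt2\,\tau}>1.$$

Appendices D and E contain the proof. By (4), spectral convergence fails for every $\varepsilon<\varepsilon_s$.

The eigenvalues in (b) come from pairs of images whose noise happens to align at one angle. Such a pair is almost disconnected from the rest of the graph. The filter then keeps at least $N^c$ harmonics at every frequency $|m|\le M/\log^4N$, even in the range $\varepsilon_p<\varepsilon<\varepsilon_s$ where pointwise convergence holds.

### 2.5 The trimmed steerable graph Laplacian

These pairs can be recognized from the data. Define
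$$W^\flat_{ij}(\alpha)=W_{ij}(\alpha)\,\mathbf 1\big\{\hat W^{(0)}_{ij}\le\delta_N\min(D_i,D_j)\big\},\qquad S^\flat_m=I-D^{-1}\hat W^{\flat(m)}. \tag{5}$$
The degrees are not recomputed after trimming.

**Theorem 4.** *Assume (1), and let $\delta_N\to0$ with $\delta_N=N^{-o(1)}$. If $\varepsilon>\varepsilon_p$, then with high probability the family $S_m^\flat$ matches the clean one to accuracy $C\sqrt{\delta_N}$.*

The proof is in Appendix D. Spectral convergence thus extends to every bandwidth above the limit of Theorem 2.

**Remark 1.** Theorems 1 and 3 also hold for the standard graph Laplacian with zero diagonal, taking $\kappa=0$ in (2) and $m=0$. In the proofs, replace the circle by the single angle $0$, set $\theta=1$ in Lemma 6, and omit the steps involving grids and arcs.

### 2.6 Toy example

Take the sphere $\{x_{0,1}\in\mathbb R,\ x_{0,1}^2+|x_{1,1}|^2=1\}$ of [3], on a polar grid. To express the thresholds as sample sizes, write
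$$n=\exp(\mathcal D\sigma^4/\varepsilon^2)\to\infty,\qquad N=n^\nu,\qquad M=n^\mu .$$
Then $\varepsilon>\varepsilon_p$ means $\nu>\max\{\frac32-\mu,\frac12\}$. The condition $\varepsilon>\varepsilon_s$ requires in addition that
$$\big(\nu+\mu-\tfrac72\big)^2>10-5\mu. \tag{6}$$
The standard graph Laplacian corresponds to $\mu=0$. There are three consequences, all at the level of exponents.

*The pointwise gain is a factor of $M$, until it saturates.* The required number of images drops from $n^{3/2}$ to $n^{3/2}/M$, but never below $n^{1/2}$.

*The spectral gain can exceed the number of distinguishable rotations.* The standard graph Laplacian has threshold $\nu=\frac72+\sqrt{10}$. For $0<\mu<2$, the steerable one converges once $\nu>\frac72-\mu+\sqrt{10-5\mu}$. This saves a factor of at least $M^{1+\sqrt{10}/4}>M^{1.79}$.

*More images can be harmful.* For $\mu=1.95$, condition (6) reads $|\nu-1.55|>\frac12$. With the same manifold, noise level and bandwidth, the spectrum converges for $N=n$, has polynomially many spurious eigenvalues for $N=n^2$, and converges again for $N=n^3$. The trimmed operator converges in all three cases.

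## 3 Algorithm summary and computational cost

Trimming adds one step to Algorithm 1 of [3]:

1. Compute $\hat W^{(m)}$ and $D$, with implicit debiasing and without density normalization.
2. For each pair with $\hat W^{(0)}_{ij}>\delta_N\min(D_i,D_j)$, set $\hat W^{(m)}_{ij}=0$ for all $m$. One may take $\delta_N=1/\log N$.
3. Diagonalize $I-D^{-1}\hat W^{(m)}$, using the degrees from step 1.

For the frequencies $|m|\le M$, step 2 takes $O(MN^2)$ operations, which is no more than the cost of forming the matrices. It does not require knowing $\sigma$.

## 4 Conclusions and discussion

Under (1), the rule $\varepsilon\propto\sqrt{\mathcal D}\sigma^2$ can be improved by a factor of order $\sqrt{\log N}$, with the exact constants given by (2). Rotations average out the errors in the inner products. They cannot average out the errors in the norms, which is why both thresholds stop at $\tau/\sqrt2$.

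Our lower bounds concern kernels of the observed distances. They are not minimax bounds over all estimators, and a preliminary steerable PCA can evade them by reducing $\mathcal D$. We have not treated bandwidths exactly at the thresholds, bandwidths that shrink with $N$, or the mean squared error of the resulting filter. Coloured noise would be a natural next case.

## Appendix A. The noisy affinities

Write
$$\Lambda=\log N,\quad \chi=1+\kappa,\quad s=\sqrt{\mathcal D}\sigma^2,\quad \beta=s/\varepsilon,\quad b=\tau^2/\varepsilon^2,$$
so that $\beta^2=(b+o(1))\Lambda$. The thresholds correspond to $b_p=\min\{2\chi/3,2\}$ and $b_s=\tau^2/\varepsilon_s^2$.

The quadratic $\frac32x^2-\sqrt{5(\chi+1)}\,x+\chi$ decreases on $[0,\sqrt{b_p}]$. It has a zero inside this interval exactly when $\kappa<1+\sqrt5$, and that zero is $\sqrt{b_s}$. Thus
$$\chi+\tfrac32b-\sqrt{5b(\chi+1)}\quad\text{is positive for }b<b_s\text{ and negative for }b_s<b<b_p. \tag{7}$$

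An event is *negligible* if its probability is $O(N^{-A})$ for every $A$. We use two standard facts.

The first is the von Bahr–Esseen inequality [15]. For independent centred random vectors in a Hilbert space and $1\le p\le2$,
$$\mathbb E\Big\|\sum U_j\Big\|^p\le4\sum\mathbb E\|U_j\|^p. \tag{8}$$
This form follows from symmetrization and $(\sum\|U_j\|^2)^{p/2}\le\sum\|U_j\|^p$.

The second is that a trigonometric polynomial of degree $M$ satisfies $\|T'\|_\infty\le M\|T\|_\infty$. It is therefore controlled by its values on *the grid*, a set of $\lceil M\Lambda^2\rceil$ equally spaced angles.

**Lemma 5.** *The noise can be constructed from independent $g_i\sim N(0,1)$ and standard complex Gaussian vectors $\zeta_i\in\mathbb C^{\mathcal D}$, independent of the clean data, so that the following holds. Put*
$$Z_{ij}(\alpha)=2\operatorname{Re}\langle\zeta_i,\zeta_j^\alpha\rangle/\sqrt{\mathcal D}.$$
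*Outside a negligible event, for all $i\neq j$ and $\alpha$, we have $|g_i|,|Z_{ij}(\alpha)|\le\Lambda$ and*
$$\|y_i-y_j^\alpha\|^2=\|x_i-x_j^\alpha\|^2+2\mathcal D\sigma^2-s\big(g_i+g_j+Z_{ij}(\alpha)\big)+O(N^{-c}).$$

*Proof.* Let $G_i$ be the Gamma$(\mathcal D,1)$ variable quantile-coupled to $-g_i$. Then $\eta_i=\sigma\sqrt{G_i}\,\zeta_i/\|\zeta_i\|$ has the required law.

With $G_i'=(G_i-\mathcal D)/\sqrt{\mathcal D}$, the quantile inequality of [16] gives $|G_i'+g_i|\le C(1+G_i'^2)/\sqrt{\mathcal D}$ whenever $|G_i'|\le c\sqrt{\mathcal D}$.

Gaussian and Gamma tail bounds, with a union bound over indices and the grid, show that outside a negligible event $|g_i|$, $|G_i'|$, $\|Z_{ij}\|_\infty$ and $|\|\zeta_i\|^2-\mathcal D|/\sqrt{\mathcal D}$ are at most $\Lambda$. In the same way,
$$|\operatorname{Re}\langle x_i-x_j^\alpha,\eta_i-\eta_j^\alpha\rangle|\le\sigma\Lambda .$$
Now expand the square, using $\mathcal D\ge N^c$ and $\sigma\le N^{-c}$. ∎

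We discard this negligible event whenever convenient. Then
$$Z_{ij}\text{ changes by at most }1\text{ along an arc of length }1/(M\Lambda)=N^{-\kappa+o(1)}. \tag{9}$$
A bounded shift changes $e^{\beta Z}$, or a Gaussian tail at a level $O(\sqrt\Lambda)$, by a factor $N^{o(1)}$.

Set
$$a_i=e^{\beta g_i-\beta^2/2},\qquad\xi_{ij}(\alpha)=e^{\beta Z_{ij}(\alpha)-\beta^2},\qquad X_{ij}=X_{ji}=\int\xi_{ij}\,d\alpha .$$
Up to a common factor, which cancels in every normalization,
$$W_{ij}(\alpha)=a_ia_j\,\xi_{ij}(\alpha)K_{ij}(\alpha)\,(1+O(N^{-c})),\qquad c\le K_{ij}\le1. \tag{10}$$
Note that $\mathbb Ea_i=1$ and $\mathbb Ea_i^p=N^{p(p-1)b/2+o(1)}$.

Let $\rho(\alpha)=\mathcal D^{-1}\sum_m\ell_m\cos m\alpha$. Since $\mathcal D\rho$ is a sum of $\ell_0$ Dirichlet kernels, $|\rho(\alpha)|\le C/(M|\alpha|)$ for $|\alpha|\le\pi$.

Write $\zeta^{(m)}$ for the block of $\zeta$ at frequency $m$. Call $\zeta$ *regular* if
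$$\max_m\|\zeta^{(m)}\|^2\le\frac{\Lambda^2\mathcal D}{M},\qquad \sup_\alpha\Big|\frac1{\mathcal D}\sum_m\|\zeta^{(m)}\|^2\cos m\alpha-\rho(\alpha)\Big|\le\frac\Lambda{\sqrt{\mathcal D}}.$$
Regularity is invariant under rotations. By Bernstein's concentration inequality, its failure is negligible. We write $\mathbb E_i$ and $\Pr_i$ for conditioning on a regular $\zeta_i$, and all estimates are uniform in that vector.

Under $\Pr_i$, the $Z_{ij}$, $j\ne i$, are independent stationary Gaussian processes of variance $2+O(N^{-c})$. Their correlation function $\varrho$ has non-negative Fourier coefficients that sum to one. These coefficients are at most $\theta$, and $|\varrho(\alpha)|\le C\Lambda^{-3}$ for $\omega\le|\alpha|\le\pi$, where
$$\theta=2\Lambda^2/M,\qquad\omega=\Lambda^3/M.$$
In particular, $\mathbb E_i\xi_{ij}=1+O(N^{-c})$ and $\mathbb E_i\xi_{ij}^p=N^{p(p-1)b+o(1)}$.

**Lemma 6** (Averaging over rotations). *Let $Z=Z_{ij}$ and $X=X_{ij}$.*

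*(i) For $1\le p\le2$ and a measurable family of functions $F_\alpha$,*
$$\mathbb E_i\Big|\int\big[F_\alpha(Z(\alpha))-\mathbb E_iF_\alpha(Z(\alpha))\big]d\alpha\Big|^p\le2\theta^{p-1}\int\mathbb E_i|F_\alpha(Z(\alpha))|^pd\alpha .$$

*(ii) For fixed $z>2\sqrt\kappa$, we have $\Pr_i\{\max Z\ge z\sqrt\Lambda\}=N^{\kappa-z^2/4+o(1)}$.*

*(iii) At two angles at least $\omega$ apart, the joint density of $Z$ on $[-\Lambda,\Lambda]^2$ is at most twice the product of its marginals.*

*(iv) For fixed $p\ge1$, we have $\mathbb E_iX^p\le N^{(p-1)(pb-\kappa)_++o(1)}$.*

*Proof.* (i) For $p=2$, expand $F_\alpha$ in orthonormal Hermite polynomials, with coefficients $F_{\alpha,n}$. The left side equals
$$\sum_{n\ge1}\iint F_{\alpha,n}\overline{F_{\alpha',n}}\,\varrho^n(\alpha-\alpha')\,d\alpha\,d\alpha' .$$
The Fourier coefficients of $\varrho^n$ are convolutions of those of $\varrho$, so they lie in $[0,\theta]$. The linear map in (i) therefore has $L^2$ norm at most $\sqrt\theta$. Its $L^1$ norm is at most $2$, and Riesz–Thorin interpolation gives the claim.

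(ii) The upper bound follows from (9) and a union bound over the grid. For the lower bound, let $V$ be the measure of $\{Z\ge z\sqrt\Lambda\}$. Then $\mathbb E_iV=N^{-z^2/4+o(1)}\le\theta$, and (i) gives $\mathbb E_iV^2\le3\theta\,\mathbb E_iV$. Hence $\Pr_i\{V>0\}\ge\mathbb E_iV/(3\theta)$.

(iii) The logarithm of the ratio of the densities is $O(\Lambda^2|\varrho|)=o(1)$.

(iv) For $p\le2$, use (i). For $p>2$, we use a recursion familiar from multiplicative chaos [17]. Stationarity gives $\mathbb E_iX^p=\mathbb E_i[\xi(0)X^{p-1}]$.

Tilting the law by $\xi(0)$ multiplies $\xi(\alpha)$ by $\exp\{\beta^2\operatorname{Cov}(Z(0),Z(\alpha))\}$. This factor is at most $2$ for $|\alpha|\ge\omega$, and at most $N^{2b+o(1)}$ otherwise. Jensen's inequality on the arc $|\alpha|<\omega$ now gives
$$\mathbb E_iX^p\le C\,\mathbb E_iX^{p-1}+(\omega N^{2b+o(1)})^{p-1}\,\mathbb E_i\xi^{p-1}\le C\,\mathbb E_iX^{p-1}+N^{(p-1)(pb-\kappa)+o(1)}.$$
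The claim follows by induction. ∎

## Appendix B. Proof of Theorem 1

### B.1 Convergence

Let $b<b_p$. We claim that for any deterministic functions $|\phi_j|\le1$,
$$\mathbb E_i\Big|\frac1N\sum_{j\ne i}\int\phi_j(\alpha)\,(a_j\xi_{ij}(\alpha)-1)\,d\alpha\Big|\le N^{-c}. \tag{11}$$
Split $a\xi-1=a(\xi-\mathbb E_i\xi)+(a-1)+a(\mathbb E_i\xi-1)$. The last term contributes $O(N^{-c})$. By (8) and Lemma 6(i), the $p$th moments of the first two contributions are at most
$$N^{(p-1)(3pb/2-\chi)+o(1)}\quad\text{and}\quad N^{(p-1)(pb/2-1)+o(1)}.$$
Both exponents are negative for $p>1$ close to one, which proves (11).

Condition on the clean data, and apply (11) with $\phi_j=K_{1j}(\alpha)f(x_j^\alpha)/\|f\|_\infty$ and with $\phi_j=K_{1j}$. Together with (10), this shows that $Pf$ is within $N^{-c}$ of its clean counterpart with high probability. Each $x_j^\alpha$ is uniform on $\mathcal M$, so Chebyshev's inequality puts the clean counterpart within $N^{-c}$ of $A_\varepsilon f(x_1)$. This proves (a).

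### B.2 The case $b>b_p$ and $\kappa<2$

Put $u=\sqrt{b_p}$, so that $\chi=3u^2/2$ and $u^2>\kappa$. Condition on $x_1$ and a regular $\zeta_1$, and let $H_j(\alpha)=g_j+Z_{1j}(\alpha)$. We first locate the points that carry the weight $e^{\beta H_j(\alpha)}$. Fix a small $\delta>0$. The following statements hold with high probability.

For $u'<u$ close to $u$, Lemma 6(ii) shows that an image has $g_j\ge u'\sqrt\Lambda$ and $\max Z_{1j}\ge2u'\sqrt\Lambda$ with probability $N^{\kappa-3u'^2/2+o(1)}\gg1/N$. Hence $\max H_j(\alpha)\ge(3u-o(1))\sqrt\Lambda$, and (9) gives
$$\sum_j\int e^{\beta H_j}\ge N^{3u\sqrt b-\kappa-o(1)}.$$

Markov's inequality gives
$$\sum_j\int e^{u\sqrt\Lambda H_j}\le N^{1+3u^2/2+o(1)}=N^{3u^2-\kappa+o(1)}.$$
The points with $H_j(\alpha)\le(3u-\delta)\sqrt\Lambda$ therefore carry at most a fraction $N^{-\delta(\sqrt b-u)+o(1)}$ of the weight. Call the remaining points *high*.

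A union bound over the grid gives $g_j^2/2+Z_{1j}(\alpha)^2/4\le(\chi+\delta)\Lambda$ for all $j,\alpha$. Writing $(g_j,Z_{1j}(\alpha))=(u+e_1,2u+e_2)\sqrt\Lambda$, this reads
$$u(e_1+e_2)+e_1^2/2+e_2^2/4\le\delta .$$
At a high point $e_1+e_2>-\delta$, so $e_1,e_2=O(\sqrt\delta)$.

Consider images with $g_j\ge(u-C\sqrt\delta)\sqrt\Lambda$ for which $Z_{1j}\ge(2u-C\sqrt\delta)\sqrt\Lambda$ at two grid angles at least $\omega$ apart. By Lemma 6(iii), their expected number is at most
$$N^{1+2\kappa-5u^2/2+O(\sqrt\delta)}=N^{\kappa-u^2+O(\sqrt\delta)}\to0 .$$
So every high point lies within $2\omega$ of a chosen maximizer $\alpha_j$ of $Z_{1j}$.

The points $z_j=x_j^{\alpha_j}$ are independent, uniform, and independent of the noise. By (10) and Lipschitz continuity, in probability,
$$Pf=\sum_jp_jf(z_j)+o(1),\qquad p_j\propto e^{\beta\tilde g_j}X_{1j},\qquad\tilde g_j=g_j-\|x_1-z_j\|^2/s,$$
where $\sum p_j=1$.

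Now condition on all the $\zeta_j$ and $\tilde g_j$. This fixes the $p_j$, and by Bayes' rule $z_j$ has density proportional to
$$\exp\Big\{-\frac{\tilde g_j}{s}\|x_1-z\|^2-\frac{\|x_1-z\|^4}{2s^2}\Big\}.$$
We have $s\to\infty$. Apart from indices of total weight $o(1)$, we also have $\tilde g_j/s=u/\tau+O(\sqrt\delta)=1/\varepsilon_p+O(\sqrt\delta)$. Taking expectations and letting $\delta\to0$ proves the limit in (b).

Finally, take $f=\|x_0-\cdot\|^2$ with $x_0\in\mathcal M$. Then $A_tf(x_0)$ is strictly increasing in $t$, so $A_\varepsilon f\ne A_{\varepsilon_p}f$ near $x_0$. Convergence to $A_\varepsilon f(x_1)$ therefore fails.

### B.3 The case $b>2$ and $\kappa\ge2$

We use Gaussian integration by parts, as is customary for spin glasses. Let $p_j\propto a_j\int\xi_{1j}K_{1j}$, with $\sum p_j=1$. Since $\partial p_j/\partial g_j=\beta p_j(1-p_j)$,
$$\beta\Big(1-\mathbb E\sum p_j^2\Big)=\mathbb E\sum g_jp_j\le\mathbb E\max g_j\le\sqrt{2\Lambda}.$$
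Hence $\liminf\mathbb E\max p_j\ge1-\sqrt{2/b}=:2c_*>0$.

Since $d\ge2$, every orbit has measure zero. By compactness, there are finitely many rotation-invariant Lipschitz functions $f_l:\mathcal M\to[0,1]$ with $\max_lf_l\equiv1$ and $A_\varepsilon f_l\le c_*$. As $\max_lPf_l\ge\max_jp_j-o(1)$, convergence fails for at least one $f_l$. ∎

## Appendix C. Proof of Theorem 2

Condition on $x_1$ and a regular $\zeta_1$. We may assume $0\le f\le1$. Put
$$H_j(\alpha)=g_j+Z_{1j}(\alpha),\qquad Y_j(\alpha)=H_j(\alpha)-\|x_1-x_j^\alpha\|^2/s .$$
Consider the sets of points $(j,\alpha)$ for which $y_j^\alpha$ lies in a ball about $y_1$. By Lemma 5, these sets can be labelled $B(r)$ so that
$$\{Y\ge r+N^{-c}\}\subset B(r)\subset\{Y\ge r-N^{-c}\}.$$
Since $h$ is non-increasing, $W^h$ is a positive mixture of their indicators. We fix $u_0<\sqrt{b_p}$ close to $\sqrt{b_p}$, and split the mixture at $r_0=3u_0\sqrt\Lambda$.

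### C.1 The balls with $r\le r_0$

Let $Q(r)=\Pr_1\{H_j(0)\ge r\}$, the tail of a Gaussian of variance $3+O(N^{-c})$. Define
$$T_f(r)=\sum_{j\ne1}\int f(x_j^\alpha)\mathbf 1\{Y_j(\alpha)\ge r\}\,d\alpha .$$
Its mean is $(N-1)\int f(z)\,Q(r+\|x_1-z\|^2/s)\,dz$. We claim that, uniformly for $r\le r_0+1$,
$$\mathbb E_1|T_f(r)-\mathbb E_1T_f(r)|\le N^{1-c}Q(r). \tag{12}$$

Condition further on all $(g_j,x_j)$. By Lemma 6(i), the conditional variance of $T_f(r)$ has mean at most $2\theta NQ(r)$. This is small enough because $NQ(r)\ge N^{1-3u_0^2/2-o(1)}\ge N^c\theta$.

The conditional mean is a sum of independent variables. With $t=r_+/3$, Chernoff's bound shows that they are at most $Ce^{t(g_j-r)+t^2}$. Their $p$th moments are thus at most $Q(r)^pN^{p(p-1)u_0^2/2+o(1)}$. Since $u_0^2<2$, inequality (8) with $p$ close to one completes the proof of (12).

Apply (12), for $f$ and for the constant $1$, on a mesh of spacing $1/\Lambda$ in $[-3\Lambda,r_0+1]$. Near and below its left end, $B(r)$ contains all points. The estimate
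$$-Q'(r)/Q(r)=r_+/3+O(1)$$
shows that $Q$ changes by a factor $1+o(1)$ between neighbouring mesh points. It also gives
$$Q(r+v/s)/Q(r)=(1+o(1))\,e^{-vr_+/(3s)}\quad\text{for bounded }v.$$

By monotonicity in $r$, with high probability the average of $f$ over $B(r)$ is $A_{3s/r_+}f(x_1)+o(1)$, simultaneously for all $r\le r_0$. For large $N$, these bandwidths lie in $[\varepsilon_p,\infty]$.

### C.2 The balls with $r>r_0$

We show that with high probability there is a set $J$ of at most $N^{\delta/2}$ images that carries a fraction $1-o(1)$ of every such ball.

If $\kappa\le2$, let $J$ consist of the images with $\max H_j\ge r_0-1$. Its expected size is at most $N^{\chi-3u_0^2/2+o(1)}$, which is small enough when $u_0$ is close to $\sqrt{b_p}$.

If $\kappa>2$, choose $u_1<u_0$, also close to $\sqrt2$, and let $J=\{j:g_j\ge u_1\sqrt\Lambda\}$. Then $|J|=N^{1-u_1^2/2+o(1)}$. Balls above the level $C\sqrt\Lambda$ are empty with high probability, so it suffices to consider integers $r\in[r_0-1,C\sqrt\Lambda]$. For $r'\in[r,r+1]$,
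$$\{H\ge r+2\}\subset B(r')\subset\{H\ge r-1\}.$$

Let $e(u)=1-u^2/2-(r/\sqrt\Lambda-u)^2/4$. This function increases up to $u=r/(3\sqrt\Lambda)$, so $e(u_0)\ge e(u_1)+3c$ uniformly in $r$. By Markov's inequality, for all these $r$, the part of $\{H\ge r-2\}$ outside $J$ has measure at most $N^{e(u_1)+c}$.

If $e(u_0)<c-\kappa$, this bound and (9) show that $\{H\ge r-1\}$ has no point outside $J$.

Otherwise, consider the $N^{1-u_0^2/2+o(1)}$ images with $g_j\ge u_0\sqrt\Lambda$. The total measure of their sets $\{Z_{1j}\ge r+2-u_0\sqrt\Lambda\}$ has conditional mean $N^{e(u_0)+o(1)}$, and variance at most $2\theta$ times that mean. By Chebyshev's inequality, $\{H\ge r+2\}$ has measure at least $N^{e(u_0)-o(1)}$. This dominates the part outside $J$, as required.

By (3), the balls with $r>r_0$ therefore carry at most a fraction $2N^{-\delta/2}$ of the weight. Take $\nu_N$ to be the image of the remaining mixture under $r\mapsto3s/r_+$, with each ball weighted by its mass and the total normalized to one. ∎

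## Appendix D. Proof of Theorems 3(a) and 4

### D.1 A bound for kernel matrices

The next lemma is a moment version of the decoupling method of [18, 19].

**Lemma 7.** *Let $\gamma_1,\dots,\gamma_N$ be i.i.d. Let $F$ be a Hermitian kernel with*
$$|F|\le t,\qquad N\sup_\gamma\mathbb E|F(\gamma,\gamma_1)|^2\le t^2,\qquad N\|F\|_{\rm op}\le t,$$
*where $\|F\|_{\rm op}$ is the norm of its integral operator. For fixed $q\ge2$, the matrix $\mathbf F=(\mathbf 1_{i\ne j}F(\gamma_i,\gamma_j))$ satisfies $\mathbb E\|\mathbf F\|^{2q}\le N^{1+o(1)}t^{2q}$.*

*Proof.* We use Rudelson's inequality [20] in moment form. For at most $N$ independent vectors in a Hilbert space,
$$\mathbb E\Big\|\sum v_jv_j^*\Big\|^q\le C_q\Big\|\sum\mathbb Ev_jv_j^*\Big\|^q+C_q\Lambda^q\,\mathbb E\max\|v_j\|^{2q}. \tag{13}$$
No ambient dimension appears because, after symmetrization, the noncommutative Khintchine inequality is applied in the span of the $v_j$.

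The matrix $\mathbf F$ is four times the average of its blocks $S\times S^c$ over all subsets $S$. It thus suffices to bound one block. Given $(\gamma_i)_{i\in S}$, its columns $v_j$ are independent.

Their conditional second moment is the Gram matrix of the functions $F(\gamma_i,\cdot)\in L^2$. By (13), applied to those functions, its norm has $q$th moment at most $C(\Lambda t^2/N)^q$. The scalar case of (13), conditionally on $\gamma_j$, gives $\mathbb E\|v_j\|^{2q}\le C(\Lambda t^2)^q$. Applying (13) to the columns finishes the proof. ∎

### D.2 Degrees and heavy pairs

Assume $b<b_p$. Put
$$e_i=\frac1N\sum_{j\ne i}a_j\int\xi_{ij}K_{ij},\qquad d_i=\frac1N\sum_j\int K_{ij}\in[c,1],\qquad P_{ij}=\frac{\hat W^{(0)}_{ij}}{D_i}.$$
By (10), $D_i=Na_ie_i(1+O(N^{-c}))$. We claim that with high probability
$$\min_ie_i\ge c,\qquad\frac1N\sum_ia_i|e_i-d_i|\le N^{-c},\qquad \frac1N\sum_i a_i\le\Lambda,\qquad P_{ij}\le\frac{Ca_jX_{ij}}N. \tag{14}$$

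For the first bound, divide the indices $j\neq i$ into a large fixed number $k_1$ of nearly equal blocks. By (11), each block has $\frac1N\sum a_jX_{ij}\ge1/(2k_1)$, except with $\Pr_i$-probability $O(N^{-c})$. The blocks are independent, so all of them fail with probability $O(N^{-2})$.

The second bound follows from (11), because $a_i$ is independent of $e_i-d_i$. The third is Markov's inequality, and the fourth follows from the first.

Next, choose $p\in(1,2)$ such that $pb/2+(pb-\kappa)_+=1-2c_1$ with $c_1>0$. Put $c_0=(p-1)c_1/2$, and draw an arrow $i\to j$ when $a_jX_{ij}>N^{1-c_0}$. Lemma 6(iv) gives
$$\mathbb E_i[a_jX_{ij};\,i\to j]\le N^{(p-1)(c_0-2c_1)+o(1)}\le N^{-2c_0}. \tag{15}$$
Under $\Pr_i$, the number of arrows leaving $i$ is therefore binomial with mean at most $N^{-c_0}$. With high probability, no vertex has more than a constant number $k_0$ of outgoing arrows.

Call a pair *heavy* if it carries an arrow, and *light* otherwise. This split follows the idea of the edge decompositions used to regularize sparse random graphs [21].

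### D.3 The light pairs

Call $\gamma=(g,\zeta)$ *good* if $\zeta$ is regular and $g\le\sqrt{2\Lambda}$. With high probability all $\gamma_i$ are good. Since $b<2$, a good point has
$$a\le N^{\sqrt{2b}-b/2+o(1)}\le N^{1-c}. \tag{16}$$

For two good points, define
$$F_m(\gamma,\gamma')=\frac{\sqrt{aa'}}N\int\big(\xi(\alpha)\mathbf 1_{\rm light}-1\big)e^{\imath m\alpha}\,d\alpha,$$
and set $F_m=0$ otherwise. We check the hypotheses of Lemma 7 with $t=N^{-c}$, uniformly in $m$.

On a light pair, both $aX$ and $a'X$ are at most $N^{1-c_0}$. Together with (16), this gives $|F_m|\le N^{-c}$ and
$$N\,\mathbb E_{\gamma'}|F_m|^2\le2N^{-c_0}\,\mathbb E_{\gamma'}[a'X]+2a/N\le N^{-c}.$$

For the operator norm, first omit $\mathbf 1_{\rm light}$. Choose $w\in(0,1)$ with $w/(1-w^2)=\beta/\sqrt{\mathcal D}$. The Mehler kernel
$$(1-w^2)^{-\mathcal D}\exp\Big\{\frac{2w\operatorname{Re}\langle\zeta,\zeta'\rangle-w^2(\|\zeta\|^2+\|\zeta'\|^2)}{1-w^2}\Big\}$$
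acts as $w^n$ on Hermite polynomials of degree $n$. It is thus within $w\le N^{-c}$ of the constant kernel $1$ in operator norm. On regular pairs, it equals $\xi(0)(1+O(N^{-c}))$.

Hence $\xi(0)-1$, restricted to regular pairs, has norm at most $N^{-c}$. The same holds for $\xi(\alpha)-1$, since rotation is unitary on $L^2$. The factor $\sqrt{aa'}$ is a rank-one kernel in the independent variable $g$, of norm at most one.

Restoring $\mathbf 1_{\rm light}$ changes $NF_m$ by a kernel dominated by $T+T^*$, where $T=\sqrt{aa'}X\mathbf 1\{a'X>N^{1-c_0}\}$ on good pairs. Schur's test with the function $\sqrt a$, using (15) and $\mathbb E_\gamma[aX]\le2$, gives $\|T\|\le\sqrt2N^{-c_0}$.

Lemma 7, with $q$ large, now gives $\|\mathbf F_m\|\le N^{-c}$ for all $|m|\le MN^2$ with high probability. For larger $|m|$, integration by parts bounds each entry by $\beta M\Lambda/|m|$, so the same bound holds.

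The $\mathbf F_m$ are the Fourier blocks of an integral operator on $L^2(\{1,\dots,N\}\times\mathbb S^1)$. Multiply its kernel by $\exp(-\|x_i^\vartheta-x_j^\varphi\|^2/\varepsilon)$. This multiplier is positive semidefinite with unit diagonal, so by Schur's theorem it does not increase the norm.

Put
$$B^{(m)}=D^{-1/2}\hat W^{(m)}D^{-1/2},\qquad U^{(m)}=N^{-1}a^{1/2}\hat K^{(m)}a^{1/2},$$
where $a,e,d$ also denote diagonal matrices. We conclude that the restriction of $B^{(m)}$ to light pairs is within $N^{-c}$ of $e^{-1/2}U^{(m)}e^{-1/2}$. Here the diagonal costs $C\max a_i/N$. The relative error in (10) costs $O(N^{-c})$, because $|B^{(m)}_{ij}|\le B^{(0)}_{ij}$, the error is similarly dominated entrywise, and $\|B^{(0)}\|=1$.

By (14),
$$\|(e^{-1/2}-d^{-1/2})U^{(m)}\|_F^2\le\frac{C}{N^2}\sum_ia_i|e_i-d_i|\sum_ja_j\le N^{-c}.$$
Write $d^{-1/2}\hat K^{(m)}d^{-1/2}=\Phi_m^*\Phi_m$, where $\Phi_m$ is $N\times N$ with columns $\phi_{m,j}$. Then
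$$\sup_m\big\|B^{(m)}_{\rm light}-N^{-1}a^{1/2}\Phi_m^*\Phi_ma^{1/2}\big\|\le N^{-c}. \tag{17}$$

We have $\sum_m\|\phi_{m,j}\|^2=K_{jj}(0)/d_j\le C$. Conditionally on the clean data, apply (8) to the sequences $(a_j-1)(\phi_{m,j}\phi_{m,j}^*)_{m\in\mathbb Z}$, with $p$ close to one. Since $b<2$, with high probability
$$\sup_mN^{-1}\|\Phi_ma\Phi_m^*-\Phi_m\Phi_m^*\|\le N^{-c}. \tag{18}$$
Square matrices $G^*G$ and $GG^*$ have the same eigenvalues. So (17), (18) and Weyl's inequality put the ordered eigenvalues of $I-B^{(m)}_{\rm light}$ within $N^{-c}$ of the $\lambda^\circ_{m,k}$.

For the eigenvectors, let $S_m^\circ v=\lambda v$ with $\lambda\le\lambda_c$. After scaling,
$$d^{1/2}v=\Phi_m^*z/\sqrt{N(1-\lambda)},$$
where $z$ is a unit eigenvector of $\Phi_m\Phi_m^*/N$ with eigenvalue $1-\lambda$. In particular, $|v_i|^2\le C/N$. By (17) and (18), the vector $v'=(ad)^{1/2}v$ satisfies
$$\|v'\|=1+O(N^{-c}),\qquad \|B^{(m)}_{\rm light}v'-(1-\lambda)v'\|\le N^{-c}.$$
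By (14), $v'$ is within $N^{-c}$ of $(D/N)^{1/2}v$. Thus the family built from the light pairs, with the original degrees, matches the clean one to accuracy $N^{-c}$.

### D.4 The heavy pairs

Let $\mathcal S$ be any symmetric set of heavy pairs, and put
$$\Theta=\max_j\sum_{i:(i,j)\in\mathcal S}P_{ij}P_{ji}.$$
We have $|B^{(m)}_{ij}|\le\sqrt{P_{ij}P_{ji}}$. Cauchy–Schwarz over the arrows in $\mathcal S$ gives
$$\sum_{i\to j}\sqrt{P_{ij}P_{ji}}\,|v_i||v'_j|\le\sqrt{k_0}\,\|v\|\cdot\sqrt\Theta\,\|v'\|.$$
So the restriction of $B^{(m)}$ to $\mathcal S$ has norm at most $2\sqrt{k_0\Theta}$ for every $m$.

*Proof of Theorem 4.* By (14), light pairs have $P_{ij},P_{ji}\le CN^{-c_0}\le\delta_N$, so all of them survive trimming. For the surviving heavy pairs, $\Theta\le\delta_N\max_j\sum_iP_{ji}=\delta_N$. The theorem follows from Section D.3. ∎

*Proof of Theorem 3(a).* Let $b<b_s$, and put $R_{ij}=\sqrt{a_ia_j}X_{ij}/N$. By (14), it suffices to prove that with high probability
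$$\max_j\sum_{i\ne j}R_{ij}^2\le N^{-c}. \tag{19}$$
In the moment estimates below, each term is restricted to regular $\zeta_i$. Define
$$\psi(p)=2-p+b\Big(\frac{p^2}4-\frac p2\Big)+(p-1)(pb-\kappa)=1+\chi-p\Big(\chi+\frac{3b}2\Big)+\frac{5bp^2}4 .$$
Its minimum is at $p_*=(2\chi+3b)/(5b)>1$, and (7) says that $\psi(p_*)<0$.

*Case 1: $\psi(p)<0$ for some $p\in(1,2]$.* Put $R'_{ij}=\sqrt{a_ia_j}(X_{ij}-2)_+/N$. Lemma 6(i) gives $\mathbb E\sum_{i\neq j}R_{ij}'^{\,p}\le N^{\psi(p)+o(1)}$. Moreover,
$$\sum_iR_{ij}^2\le2\Big(\sum_{i\ne l}R_{il}'^{\,p}\Big)^{2/p}+\frac{8a_j}{N^2}\sum_ia_i .$$
Now (19) follows from Markov's inequality, (14) and (16).

*Case 2: $p_*>2$ and $\psi(2)=2b-\kappa\ge0$.* Here $7b/2<\chi\le1+2b$, so $b<2/3$, $\chi<7/3$ and $bp_*<4$. With $p=p_*$, Lemma 6(iv) gives
$$\mathbb E\sum_{i\ne j}R_{ij}^p\le N^{\psi(p)+o(1)}+N^{(2-p)(1-bp/4)+o(1)} .$$
Both exponents are negative, so $\max R_{ij}\le N^{-c_2}$ with high probability for some $c_2>0$.

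Given a good $\gamma_j$, the variables $R_{ij}^2$ are independent. By (16) and Lemma 6(iv), their sum has mean at most $N^{\sqrt{2b}+3b/2-\chi+o(1)}$. For $1\le\chi\le7/3$,
$$\sqrt b<\sqrt{b_s}=\frac{2\chi}{\sqrt{5\chi+5}+\sqrt{5-\chi}}<\frac{2\chi}5,$$
since the denominator is concave and exceeds $5$ at both endpoints. The exponent is therefore less than $(\frac{2\sqrt2}5+\frac37-1)\chi<0$. Bernstein's inequality for $\sum_i\min\{R_{ij}^2,N^{-2c_2}\}$, followed by a union bound over $j$, proves (19). ∎

## Appendix E. Proof of Theorem 3(b) and (c)

### E.1 Almost disconnected pairs

Let $b>b_s$ and $\kappa<1+\sqrt5$. Fix $b'\in(b_s,\min\{b,b_p\})$, and put $\beta'=\sqrt{b'\Lambda}$. By (7), we can choose $u$ slightly below $\sqrt{(\chi+1)/5}$, and $c_3>0$, such that
$$5u\sqrt{b'}>\chi+\tfrac32b'+3c_3,\qquad 4u^2>\kappa,\qquad u^2<2. \tag{20}$$

Call $\{i,j\}$ a *candidate* if $\zeta_i,\zeta_j$ are regular and
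$$g_i,g_j\in[u\sqrt\Lambda,\,u\sqrt\Lambda+1],\qquad\max Z_{ij}\ge4u\sqrt\Lambda .$$
By Lemma 6(ii), the number $T$ of candidates has mean $N^{2+\kappa-5u^2+o(1)}\ge N^c$. Disjoint pairs are independent. For pairs sharing a vertex, condition on that vertex and use Lemma 6(ii) again. This gives
$$\operatorname{Var}T\le\mathbb ET+(\mathbb ET)^2N^{u^2/2-1+o(1)}.$$
Hence $T\ge\mathbb ET/2$ with high probability.

For a candidate, let $\alpha_{ij}=-\alpha_{ji}$ maximize $Z_{ij}$. Let $\Omega_i$ consist of all $(l,\alpha)$ with $l\ne i$, except for the arc $\{l=j,\ |\alpha-\alpha_{ij}|\le2\omega\}$. Define
$$I_i=\int_{\Omega_i}e^{\beta'(g_l+Z_{il}(\alpha))},$$
where the integral includes the sum over $l$.

Conditionally on $\{i,j\}$ being a candidate, the terms $l\ne j$ have total mean $N^{1+3b'/2+o(1)}$. For the term $l=j$, restrict to $\|Z_{ij}\|_\infty\le\Lambda$ and sum over the possible grid angles nearest to $\alpha_{ij}$. Lemma 6(ii) and (iii) bound its conditional mean by $N^{u\sqrt{b'}+b'+o(1)}$. This is no larger than the first bound, because $u\sqrt{b'}\le1+b'/2$.

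By Markov's inequality and (20), with high probability at least $\mathbb ET/4$ candidates satisfy
$$I_i,\ I_j\le N^{1+3b'/2+c_3}\le N^{5u\sqrt{b'}-\kappa-2c_3}. \tag{21}$$

For such a pair, $g_l+Z_{il}(\alpha)\le5u\sqrt\Lambda$ throughout $\Omega_i$. Otherwise (9) would provide an arc in $\Omega_i$ contributing $N^{5u\sqrt{b'}-\kappa-o(1)}$ to $I_i$, contrary to (21). Consequently,
$$\int_{\Omega_i}e^{\beta(g_l+Z_{il})}\le e^{5u(\beta-\beta')\sqrt\Lambda}\,I_i\le N^{5u\sqrt b-\kappa-2c_3+o(1)}.$$
The arc around $\alpha_{ij}$ contributes at least $N^{5u\sqrt b-\kappa-o(1)}$. By (10), the set $\Omega_i$ therefore carries at most $N^{-c_3}D_i$ of the weight of row $i$, and likewise for $j$. In particular, the pairs satisfying (21) are disjoint.

Fix $m$. Consider the vectors $v$ supported on these pairs, with $v_i=e^{\imath m\alpha_{ij}}v_j$ on each pair. They form a space of dimension at least $N^c$. We have
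$$v^*(D-\hat W^{(m)})v=\frac12\sum_{i,l}\int W_{il}(\alpha)\,|v_i-e^{\imath m\alpha}v_l|^2\,d\alpha .$$
The distinguished arcs contribute at most $2m^2\omega^2\,v^*Dv$. Everything else contributes at most $2N^{-c_3}v^*Dv$. The min–max principle proves (b).

### E.2 A dominant image

Let $b>2$, and put $\pi_i=D_i/\sum_jD_j$. The symmetric matrix $B^{(0)}$ has zero diagonal, and $(\sqrt{\pi_i})$ is a unit eigenvector with eigenvalue one. Its least eigenvalue is $1-\tilde\lambda_{0,N}$, so
$$0=B^{(0)}_{ii}\ge\pi_i+(1-\tilde\lambda_{0,N})(1-\pi_i).$$
Thus $\tilde\lambda_{0,N}\ge1+\max\pi_i\ge1+\sum\pi_i^2$.

At a cost of $o(1)$ in $\mathbb E\sum\pi_i^2$, we may compute $\pi$ from the product weights in (10). For those weights, $\partial\pi_i/\partial g_i=\beta\pi_i(1-2\pi_i)$. Gaussian integration by parts gives
$$\beta\Big(1-2\,\mathbb E\sum\pi_i^2\Big)=\mathbb E\sum g_i\pi_i\le\sqrt{2\Lambda}.$$
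Hence $\liminf\mathbb E\tilde\lambda_{0,N}\ge1+\frac12(1-\sqrt{2/b})$, which is (c). ∎
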